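# Tight Error Bounds for Learning Admissible Heuristics while Solving Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

A method is given that lets $A^*$ learn an admissible heuristic from a non-admissible one while it solves an arbitrary sequence of solvable problems. Bramanti-Gregor and Davis proved that such learning converges, at no stated rate, when the graph is finite and the problems are random. We drop both assumptions and bound the total number of non-optimal solutions. Suppose that arc lengths and heuristic values are integers, that optimal solutions have length at most $D$, and that the heuristic is at most $K$ on pairs within distance $D$. Suppose also that, under the admissible heuristic being learned, at most $Z$ nodes per problem have $f$-value at most the optimal length. Knowing these bounds, and spending on average $B\le Z$ extra expansions per problem, our learner returns $O(KDZ/B)$ non-optimal solutions in expectation over the whole sequence.

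For $D\ge3$, $Z\ge2$ and $B\le Z/8$, no forward-search learner improves this bound by more than a constant factor. A variation works without knowing $Z$, at the price of one additional term. We also give graphs on which, even with uniformly random problems, the earlier methods make a number of errors at least proportional to the size of the graph, while ours makes a bounded number.

## 1 Introduction

An overestimating heuristic can hide the optimal path from $A^*$. In [Davis *et al.*, 1989] such a heuristic is converted into an admissible one, $h_M$, by means of a function $MAXH$ which is usually unknown. [Bramanti-Gregor and Davis, 1991] estimates $MAXH$ from the searches themselves. The Probabilistic Learning Theorem of that paper assumes a finite graph and problems drawn independently at random from all pairs of nodes. It concludes that, with probability 1, the estimate eventually becomes exact. The proof waits for particular start-goal pairs to be drawn, and it does not say how many non-optimal solutions are returned meanwhile. We call such solutions *errors*.

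In this paper we determine, up to a constant factor, how many errors are unavoidable. The learner is allowed $B$ extra expansions per problem, on average, with which to check its own work. Under the hypotheses stated in the abstract, the answer is $\Theta(KDZ/B)$. The graph may be infinite, an adversary may choose the problems, and no optimal solutions are supplied. For example, a budget of $B=\varepsilon Z$ gives $O(KD/\varepsilon)$ errors in expectation over the life of the system. On a finite graph with random solvable problems we also recover exact convergence to $h_M$. Unlike the 1991 theorem, our theorems assume integer data and known bounds $K$ and $D$.

Two devices are used. A *sweep* finds an optimal path without any knowledge of $MAXH$, at a cost within a factor $\min(D,K+1)$ of $Z$. A *trial* is a cheaper search guided by a weighted vote among the possible forms of $MAXH$. Occasional sweeps train the vote. This removes the extra factor from the error bound.

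Later work on learned heuristics gives guarantees of other kinds. [Ernandes and Gori, 2004] and [Sahay, 2026] train networks which seldom overestimate. [Stern *et al.*, 2011] stops a search once its solution is probably good enough. [Sakaue and Oki, 2022] and [Futuhi and Sturtevant, 2026] bound the gap between sample and expected performance when problems come from a fixed distribution. We know of no earlier bound on the errors made while learning $h_M$.

The closest technique is that of [Alabi *et al.*, 2019], which learns to prune repeated computations by solving a random fraction of them in full. There a check is an unpruned computation, and the error bound grows with the number of arcs that optimal solutions use. Our check costs and error bound do not involve the size of the graph. Random checking under one-sided feedback goes back to [Helmbold *et al.*, 2000]. The vote adapts the weighted majority method [Littlestone and Warmuth, 1994]. Sweeps are related to searches which spread their effort over $(g,h)$ classes [Xie *et al.*, 2014] or over depths [Lemons *et al.*, 2024].

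## 2 Notation and Preliminaries

Our notation is as follows. Logarithms are to base 2.

| | |
|---|---|
| $G$ | Locally finite directed graph, possibly infinite, with positive integer arc lengths. |
| $P=(s,t)$ | Problem with start $s$ and goal $t$. |
| $k(m,n)$ | Distance from $m$ to $n$, possibly $\infty$. |
| $H(m,n)$ | Given heuristic. Its values are non-negative integers and $H(n,n)=0$. |
| $g(n)$ | Length of the best path from $s$ to $n$ known to the current search. |
| $X_i$ | Number of expansions made on the $i$-th problem. Successor lists are kept, so a node counts once per search. |

Following [Davis *et al.*, 1989], put

$$MAXH(x)=\sup\{H(m,n):k(m,n)\le x\},\qquad h_M(n)=\min\{x\ge 0:H(n,t)\le MAXH(x)\}.$$

The minimum of an empty set is $\infty$. Then $h_M(n)\le k(n,t)$, and $h_M(n)$ is a non-decreasing function of $H(n,t)$. The *core* of $P$ is

(2.1) $\quad\{n\ne t:\ k(s,n)+h_M(n)\le k(s,t)\}$,

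and $Z(P)$ is its size. We measure search effort against $Z(P)$, the usual upper bound for $A^*(h_M)$. That algorithm expands only core nodes. If $h_M$ is consistent it expands every node for which (2.1) is strict; otherwise it may expand fewer.

A *session* consists of $G$, $H$ and problems $P_1,P_2,\ldots$. The pair $G,H$ is fixed in advance, but $P_i$ may depend on everything that happened on earlier problems. For positive integers $K,D,Z$, the session is *$(K,D,Z)$-bounded* if $MAXH(D)\le K$ and every problem satisfies $k(s,t)\le D$ and $Z(P)\le Z$. Any sequence of solvable problems on a finite graph is bounded for suitable $K,D,Z$. We write

$$W=\min(D,K+1).$$

A *profile* is a non-decreasing function $\sigma:\{0,\ldots,D\}\to\{0,\ldots,K\}$ with $\sigma(0)=0$. There are $\binom{K+D}{D}\le2^{K+D}$ profiles. Each defines a heuristic

(2.2) $\quad h_\sigma(n)=\min\{x\in\{0,\ldots,D\}:H(n,t)\le\sigma(x)\}$.

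The *true profile* $\mu$ is the restriction of $MAXH$ to $\{0,\ldots,D\}$. Thus $h_\mu=h_M$ wherever $h_M\le D$, and $h_\mu=\infty$ elsewhere.

For a node $n$ on a solution path, let $\ell(n)$ be the length of the rest of the path. A heuristic *covers* the path if its value at each such $n$ is at most $\ell(n)$. Note that $h_\mu$ covers every solution path of length at most $D$.

Finally, $A^*(h,c)$ denotes $A^*$ with heuristic $h$, reopening, and a fixed tie-breaking rule. It *gives up* if Open contains no node with $g+h\le D$, or if it selects a $(c+1)$-th distinct non-goal node. It therefore expands at most $c$ nodes.

## 3 Audited Learning and its Convergence

The difficulty is that a search which overestimates cannot see what it has missed. We first describe what is learned from a solution, then two ways of looking for a better solution, and then the learner which combines them.

### 3.1 Learning from solution paths

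The learner keeps a profile $r$, called the *table*, which is initially zero. To *record* a solution path of length at most $D$, execute for each node $n$ on it

(3.1) $\quad r(x)\leftarrow\max(r(x),H(n,t))\quad$ for $\ell(n)\le x\le D$.

This is a form of the sampling rule of [Bramanti-Gregor and Davis, 1991]. Afterwards $h_r$ covers the path. Since $k(n,t)\le\ell(n)$, we always have $r\le\mu$, and hence $h_r\ge h_M$. Each change increases $\sum_x r(x)$, so the table changes at most $KD$ times.

### 3.2 Sweeps

A sweep keeps a set $E$ of expanded nodes, initially empty. In a sweep, $g(n)$ is the length of a shortest path from $s$ to $n$ whose nodes, except possibly the last, lie in $E$. A node $n\notin E$ is a *candidate* if $n\ne t$, $g(n)<D$ and $H(n,t)\le K$.

One *round* considers the pairs $(g(n),H(n,t))$ of all candidates. For each pair that is minimal in the componentwise order, it expands one candidate having that pair. It then updates $g$. Distinct minimal pairs differ in both coordinates, so a round expands at most $W$ nodes. The result of the sweep is a path of length $g(t)$, provided $g(t)\le D$.

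Lemma A.2 shows that $Z$ rounds always produce an optimal path. However, a sweep may cost $WZ$ expansions. Checking with sweeps alone would leave an unwanted factor $W$ in our error bound.

### 3.3 Reducing the cost of audits

Give every profile a weight $w(\sigma)$, initially 1. Let $h_w(n)$ be the least $x\in\{0,\ldots,D\}$ such that the profiles with $h_\sigma(n)\le x$ hold at least half of the total weight. A *trial* is a run of $A^*(h_w,4Z)$.

Suppose a sweep yields a path $\pi$ of length $C$, while a trial on the same problem yields no path of length at most $C$. The weights are then *revised* as follows.

**(a)** If $h_w$ does not cover $\pi$, set $w(\sigma)=0$ for every $\sigma$ such that $h_\sigma$ does not cover $\pi$.

**(b)** Otherwise, let $a(\sigma)$ be the number of nodes $n$ expanded by the trial for which $g(n)+h_\sigma(n)\le C$. Here $g(n)$ is taken at the first expansion of $n$ in the trial. Multiply each $w(\sigma)$ by $2^{-a(\sigma)/(2Z)}$.

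Rule (a) removes profiles that hide the path. Rule (b) penalizes profiles that admit too many nodes. Neither rule sets $w(\mu)$ to zero.

*Audited learning*, with budget $B$, treats each problem in three steps.

1. **Main search.** Run $A^*(h_r,Z)$. If it gives up, run a sweep of $Z$ rounds. Record the path obtained.
2. **Audit.** Choose at most one of the following at random, and record any paths found.
   - With probability $\alpha=B/(8Z)$, run a trial.
   - With probability $\beta=B/(2(W+4)Z)$, run a trial and a sweep of $Z$ rounds. Revise the weights if the condition above holds.
3. Return the shortest path found.

The expected cost of Step 2 is at most $4Z\alpha+(W+4)Z\beta=B$.

The profiles need not be listed. The condition $h_\sigma(n)\le x$ involves only $\sigma(x)$, so the weights keep the form $w(\sigma)=\prod_x c_x(\sigma(x))$. It is enough to store the numbers $c_x(y)$. A forward and a backward pass over $x$, using partial sums, give the distribution of every $\sigma(x)$ in $O(KD)$ arithmetic operations. This yields $h_w$ as a lookup table. Product weights are used in the same way in [Takimoto and Warmuth, 2003].

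### 3.4 Learning when $Z$ is unknown

Bounds on $K$ and $D$ often follow from the domain, but $Z$ depends on the unknown $h_M$. In *adaptive audited learning* the learner keeps a guess $z$, initially the least of $1,2,4,\ldots$ that is at least $B$. It runs the procedure above with $z$ in place of $Z$ and $B/2$ in place of $B$. Whenever $z$ is raised, the weights are reset to 1 and the table is kept. There are three further rules.

**(R1)** If the main search gives up, run the sweep and record its result, if any. If this leaves the table unchanged, double $z$. In either case start Step 1 again.

**(R2)** Double $z$ once the weights have been revised more than $6(K+D)$ times under it.

**(R3)** Step 2 has one more alternative for each $j$ with $2^j>z$. It is chosen with probability
$$\gamma_j=\frac{B}{2W\,2^j\,(j+2)\log^2(j+2)},$$
and it runs a sweep of $2^j$ rounds. If $g(t)$ decreases after round $2^{j-1}$, set $z=2^j$.

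### 3.5 A quantitative learning theorem

The next two theorems are proved in Appendices A and B.

**Theorem 3.1 (Audited Learning Theorem).** Let the session be $(K,D,Z)$-bounded and let $0<B\le Z$. Put $M=152\,KDZ/B$. Audited learning, given $K,D,Z,B$, has the following properties.

(i) The expected number of errors in the whole session is at most $M$. In particular, with probability 1, all solutions are optimal from some point on.

(ii) For every $T$,
$$\mathbb E\sum_{i\le T}\bigl(X_i-Z(P_i)\bigr)\le BT+ZM+KDWZ.$$

(iii) Suppose also that $G$ is finite, that $D$ is at least every finite distance in $G$, and that every solvable problem occurs infinitely often. Then, with probability 1, from some point on $h_r=h_M$ for all goals.

Independent uniformly random solvable problems satisfy the recurrence condition of (iii) with probability 1. Thus (iii) gives the conclusion of the 1991 theorem for our learner.

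**Theorem 3.2.** Let the session be $(K,D,Z)$-bounded, let $0<B\le Z$, and put $L=\log(8Z)$. Adaptive audited learning, given only $K,D,B$, makes
$$O\!\left(\bigl(KD+WL\log^2L\bigr)\,\frac ZB\right)$$
errors in expectation. Part (iii) of Theorem 3.1 holds for it. So does part (ii), with the last two terms replaced by a constant depending only on $K,D,Z,B$.

## 4 Limits on the Speed of Learning

### 4.1 A matching lower bound

A *forward-search learner* may randomize, may remember everything, and may know $K,D,Z,B$. It finds out about $G$ and $H$ only in three ways: by receiving problems, by expanding nodes it has seen, and by evaluating $H$ on pairs of nodes it has seen. An expansion reveals the outgoing arcs of the node. For each problem the learner must return a solution made of revealed arcs.

**Theorem 4.1.** Let $K\ge1$, $D\ge3$, $Z\ge2$ and $0<B\le Z/8$. Suppose a forward-search learner satisfies

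(4.1) $\quad\displaystyle\limsup_{T\to\infty}\frac1T\,\mathbb E\sum_{i\le T}\bigl(X_i-Z(P_i)\bigr)\le B$

on every infinite $(K,D,Z)$-bounded session. Then there is a $(K,D,Z)$-bounded session, with a finite graph and with problems fixed in advance, on which it makes at least $KDZ/(128B)$ errors in expectation.

The proof is in Appendix C. Audited learning satisfies (4.1), so Theorem 3.1(i) is optimal up to a constant factor in all four parameters. Auditing also cannot be dispensed with. A learner with no long-run overhead satisfies (4.1) for every $B>0$, and so has no error bound in terms of $K,D,Z$.

### 4.2 Comparison on random problems

The improvement does not depend on the problems being adversarial.

**Proposition 4.2.** For each $N\ge8$ there are a strongly connected graph with $N$ nodes and a heuristic with the following properties. Every session on them is $(5,7,4)$-bounded. On independent uniformly random problems, each of the constant, linear and quadratic methods of [Bramanti-Gregor and Davis, 1991] makes at least $N/7-1$ errors in expectation.

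By Theorem 3.1, audited learning with $B\le4$ makes $O(1/B)$ errors on these graphs, whatever the value of $N$.

*Proof.* Take nodes $a,b,c$ and $N-3$ *leaves*. The arcs $a\to b$, $b\to c$ and $c\to a$ have length 1, and $a\to c$ has length 3. Each leaf $v$ has an arc $v\to a$ of length 4 and an arc $c\to v$ of length 1. For each leaf $v$ put $H(b,v)=4$, and $H(v,n)=5$ for $n\ne v$. All other values of $H$ are 0.

Distances from $a$, $b$ or $c$ are at most 3. Distances from a leaf to another node lie between 4 and 7, and equal 7 when the other node is a leaf. Hence $h_M=4$ on non-goal leaves, and every core lies in $\{s,a,b,c\}$. This gives the bounds $(5,7,4)$.

The three earlier methods start from a zero table. They sample pairs of nodes on the search tree path to a selected node, at their separation along that path. They give a node the least distance at which the table reaches its $H$-value, or the $H$-value itself if there is none. So while the table is zero below distance 4, a node with $H\ge4$ gets a value of at least 4, and a node with $H=0$ gets 0.

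Let $s,t$ be distinct leaves. The search selects $s,a,c,t$, the last three with $f$-values $4,7,8$, while $b$ waits with $f\ge9$. It returns length 8 instead of 7. Every sampled pair with positive $H$ begins at $s$ and has separation at least 4. The table therefore stays zero below 4.

A random problem consists of two distinct leaves with probability $q=(N-3)(N-4)/N^2\ge1-7/N$. The initial run of such problems has expected length $q/(1-q)\ge N/7-1$, and every problem in it is an error. ∎

## 5 Conclusion

An admissible heuristic can be learned during problem solving with a guarantee that needs neither random problems nor a finite graph. On $(K,D,Z)$-bounded sessions with integer data and known bounds, $B\le Z$ extra expansions per problem hold the expected number of errors to $O(KDZ/B)$. In the range of Theorem 4.1, no forward-search learner does better by more than a constant factor.

Some questions remain. We do not know whether the extra term in Theorem 3.2 is needed. The graphs of Theorem 4.1 have large out-degree and non-unit arc lengths, so better bounds may hold in puzzle domains. Our bounds refer to the core, which can exceed the actual work of $A^*(h_M)$. We have not tested the method experimentally.

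## Appendix A. Proof of Theorem 3.1

Write $C^*=k(s,t)$. The first lemma is the standard argument of [Hart *et al.*, 1968].

**Lemma A.1.** Suppose $h\ge0$ covers some optimal path and $C^*\le D$. Then every node selected by $A^*(h,c)$ has $g+h\le C^*$ when selected. The search either returns an optimal path, or gives up on selecting a $(c+1)$-th distinct non-goal node.

*Proof.* Until $t$ is selected, consider the first node of the covered path that has not been expanded with its optimal $g$-value. It is on Open with that value, so it has $g+h\le C^*\le D$. Hence the search does not give up for lack of nodes, and each selected node has $g+h\le C^*$. If $t$ is selected, then $g(t)\le C^*$. The search ends because it expands at most $c$ distinct nodes and reopens a node only when its integer $g$-value falls. ∎

**Lemma A.2.** In a bounded session, after $Z(P)$ or more rounds of a sweep, $g(t)=C^*$.

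*Proof.* Fix an optimal path $s=n_0,\ldots,n_q=t$. Suppose that, at the start of a round, some $n_j$ with $j<q$ is not in $E$, and take the least such $j$. Then $g(n_j)=k(s,n_j)<D$ and $H(n_j,t)\le MAXH(D)\le K$. So $n_j$ is a candidate.

The round therefore expands a candidate $n$ with $g(n)\le g(n_j)$ and $H(n,t)\le H(n_j,t)$. It follows that
$$k(s,n)+h_M(n)\le g(n_j)+h_M(n_j)\le k(s,n_j)+k(n_j,t)=C^*.$$
Thus the round adds a new core node to $E$. This can happen in at most $Z(P)$ rounds. After that many rounds, $n_0,\ldots,n_{q-1}$ all lie in $E$, and $g(t)=C^*$. ∎

**Lemma A.3.** In a $(K,D,Z)$-bounded session the weights are revised at most $6(K+D)$ times.

*Proof.* Let $\theta=w(\mu)/\sum_\sigma w(\sigma)$. Initially $\theta\ge2^{-(K+D)}$, and always $\theta\le1$. It suffices to show that each revision multiplies $\theta$ by at least $2^{1/6}$. By Lemma A.2, the path $\pi$ used in a revision is optimal, so $C=C^*$.

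In case (a), some $n$ on $\pi$ has $h_w(n)>\ell(n)$. By the definition of $h_w$, the profiles with $h_\sigma(n)\le\ell(n)$ hold less than half of the weight. All other profiles lose their weight, while $w(\mu)$ is unchanged. So $\theta$ at least doubles.

In case (b), $h_w$ covers an optimal path but the trial did not return one. By Lemma A.1 the trial expanded exactly $4Z$ nodes, each with $g(n)+h_w(n)\le C^*$. Each of these nodes is counted in $a(\sigma)$ by profiles holding at least half of the weight. Hence $u(\sigma)=a(\sigma)/(4Z)$ lies in $[0,1]$ and has weighted mean at least $1/2$. By convexity,
$$2^{-a(\sigma)/(2Z)}=4^{-u(\sigma)}\le1-\tfrac34u(\sigma),$$
so the total weight is multiplied by at most $5/8$.

Every node counted in $a(\mu)$ is in the core, because $g(n)\ge k(s,n)$ and $h_\mu\ge h_M$. Thus $a(\mu)\le Z$, and $w(\mu)$ is multiplied by at least $2^{-1/2}$. So $\theta$ is multiplied by at least $8/(5\sqrt2)$. The sixth power of this number is $1.28^3>2$. ∎

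**Lemma A.4.** Call certain problems *marked*, the mark being determined before the random choice in Step 2. Suppose that on each marked problem a certain event has conditional probability at least $\gamma$, and that the event can occur on at most $m$ problems. Then the expected number of marked problems is at most $m/\gamma$.

*Proof.* For each $i$ we have $\gamma\Pr(P_i\text{ is marked})\le\Pr(\text{the event occurs on }P_i)$. Sum over $i$. ∎

*Proof of Theorem 3.1.* Call a problem *covered* if $h_r$ covers one of its optimal paths when the main search starts.

Consider a covered problem. By Lemma A.1 and the inequality $h_r\ge h_M$, every non-goal node selected by the main search is in the core. The search therefore does not give up. It returns an optimal path after at most $Z(P)$ expansions.

Now consider an uncovered problem. If an optimal path is recorded while it is being solved, the table must change during that problem. We divide the uncovered problems into two kinds, according to what a trial would do if it were run.

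*First kind: the trial would return an optimal path.* With probability at least $\alpha$ that path is recorded, so the table changes during the problem. By Lemma A.4, the expected number of these problems is at most $KD/\alpha=8KDZ/B$.

*Second kind: the trial would not return an optimal path.* With probability $\beta$ the trial and the sweep are both run. The sweep yields an optimal path by Lemma A.2, so the weights are revised. By Lemmas A.3 and A.4, the expected number of these problems is at most
$$6(K+D)/\beta=12(K+D)(W+4)Z/B.$$

We have $W+4\le6\min(K,D)$ and $(K+D)\min(K,D)\le2KD$. The expected number of uncovered problems is therefore at most $(8+144)KDZ/B=M$. Errors occur only on uncovered problems, which proves (i).

For (ii), Step 2 costs at most $B$ per problem in expectation. The main search costs at most $Z(P_i)$ on a covered problem and at most $Z$ on an uncovered one. The sweep in Step 1 is run only on uncovered problems. It finds an optimal path, and so changes the table. It is therefore run at most $KD$ times, at a cost of at most $WZ$ each time. Adding these costs gives (ii).

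For (iii), with probability 1 only finitely many problems are uncovered. Given $x\le D$, choose $(s,t)$ with $k(s,t)\le x$ and $H(s,t)=\mu(x)$. Some occurrence of this problem is covered. At that time $h_r(s)\le k(s,t)\le x$, so $r(x)\ge\mu(x)$. Hence eventually $r=\mu$. Since $MAXH$ is constant beyond $D$, we have $h_\mu=h_M$. ∎

## Appendix B. Proof of Theorem 3.2

**The procedure is well defined.** By the integral test,
$$\sum_{j\ge1}\frac1{(j+2)\log^2(j+2)}\le\ln2<1.$$
So the alternatives in (R3) cost at most $B/2$ in expectation. Since $z\ge B$, their probabilities sum to at most $1/4$. The other two alternatives have probabilities
$$\alpha_z=\frac B{16z}\le\frac1{16},\qquad\beta_z=\frac B{4(W+4)z}\le\frac1{20},$$
and together cost at most $B/2$ in expectation.

**The guess satisfies $z\le2Z$.** This holds initially. Suppose $z\ge Z$, so that the session is also $(K,D,z)$-bounded. As in Appendix A, a main search that gives up is then followed by a change in the table, so (R1) does not double $z$. By Lemma A.3, (R2) does not double it either. Finally, by Lemma A.2, (R3) sets $z=2^j$ only if $Z>2^{j-1}$.

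It follows that $z$ is raised at most $L$ times. Each restart under (R1) goes with a change of the table or a raise of $z$. So there are at most $KD+L$ restarts in the session, each wasting at most $2(W+1)Z$ expansions.

**Counting errors.** Call a problem covered if $h_r$ covers one of its optimal paths when its last main search starts. As before, that search then returns an optimal path within $Z(P)$ expansions. Each uncovered problem is of at least one of the following kinds, where $z$ is the guess at Step 2.

*The trial would return an optimal path.* The table changes during the problem with probability at least $\alpha_z\ge B/(32Z)$. By Lemma A.4 the expected number of these problems is at most $32KDZ/B$.

*The trial would not, but a sweep of $z$ rounds would.* The weights are revised with probability $\beta_z$. By (R2) this happens at most $7(K+D)$ times under each value of $z$. Apply Lemma A.4 to each value separately. The values are powers of two with sum at most $4Z$. The expected number of these problems is therefore at most
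$$7(K+D)\cdot4(W+4)\cdot4Z/B=O(KDZ/B).$$

*A sweep needs more than $z$ rounds to find an optimal path.* Let $j$ be least such that $2^j$ rounds suffice. Then $z<2^j<2Z$, and $g(t)$ decreases after round $2^{j-1}$. With probability $\gamma_j$, rule (R3) sets $z=2^j$, and this can happen only once for each $j$. By Lemma A.4 the expected number of these problems is at most
$$\sum_{j\ge1,\ 2^j<2Z}\frac1{\gamma_j}\le\frac{8WZL\log^2L}{B}.$$

Let $M'$ be the sum of the three bounds. It bounds the expected number of uncovered problems, and hence of errors. The last main search on an uncovered problem costs at most $2Z$. So (ii) holds with right side
$$BT+2ZM'+2(KD+L)(W+1)Z.$$
The proof of (iii) is unchanged. ∎

## Appendix C. Proof of Theorem 4.1

Each problem is posed in a separate component of the graph, called a *gadget*. A gadget of type $(y,d)$ has a start $s$, a goal $t$ and $Z-1$ *middle* nodes. There is an arc of length $d+2$ from $s$ to $t$, and an arc of length 1 from $s$ to each middle node. We put $H(u,t)=y$ for each middle node $u$. All other values of $H$, including those between gadgets, are 0.

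A *plain* gadget has no other arcs. A gadget *with a shortcut* has one more arc, of length $d$, from one middle node to $t$. Its optimal solution has length $d+1$.

If $y\le K$ and $1\le d\le D-2$ in all gadgets, the session is $(K,D,Z)$-bounded. The only pairs at finite distance with positive $H$ are the endpoints of shortcuts.

We build the session in stages, one for each type. The outer loop takes $y=1,\ldots,K$. For each $y$, the inner loop takes $d=D-2,D-4,\ldots$ through the positive values. There are $K\lfloor(D-1)/2\rfloor\ge KD/4$ stages. Put
$$m=\left\lfloor\frac{Z-1}{4B}\right\rfloor.$$
Since $Z-1\ge Z/2\ge4B$, we have $m\ge1$ and $m\ge Z/(16B)$.

Let $F$ be the finite session built before stage $(y,d)$. Consider the infinite session consisting of $F$ followed by new plain gadgets of type $(y,d)$. Each shortcut in $F$ belongs to a type $(y',d')$ with $y'<y$, or with $y'=y$ and $d'\ge d+2$. Hence $MAXH(d+1)<y$. Each new middle node $u$ therefore has
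$$k(s,u)+h_M(u)\ge d+3>k(s,t).$$
So every new problem has $Z(P)=1$.

On each new problem the learner must expand $s$. Let $Y_i$ be the number of new middle nodes it expands while solving $P_i$. Then $Y_i\le X_i-Z(P_i)$ for every new problem. Divide the new problems into consecutive blocks of length $m$. By (4.1), some block satisfies
$$\mathbb E\sum_{i\text{ in the block}}Y_i\le2Bm\le(Z-1)/2.$$

End the session after this block. Give each gadget of the block a shortcut, from a middle node chosen uniformly and independently. Run the learner on the plain session and on the modified one with the same random choices. The two runs agree until it expands one of the chosen nodes.

The run on the plain session is independent of which nodes were chosen. Each middle node of the block is chosen with probability $1/(Z-1)$. So the probability that this run expands a chosen node before the block ends is at most $1/2$. If it expands none, the learner returns the direct arc on all $m$ problems of the modified block, and each of these solutions is an error.

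By averaging, some fixed placement of the shortcuts causes at least $m/2\ge Z/(32B)$ errors in expectation within the block. Fix that placement and pass to the next stage.

Later gadgets are not seen until their problems are presented, so they do not affect errors in earlier stages. The final graph is finite, and the expected number of errors is at least
$$\frac{KD}{4}\cdot\frac{Z}{32B}=\frac{KDZ}{128B}.\qquad∎$$

## References

[Alabi *et al.*, 2019] Alabi D., Kalai A.T., Ligett K., Musco C., Tzamos C., and Vitercik E., Learning to prune: speeding up repeated computations, *Conference on Learning Theory*, 2019.

[Bramanti-Gregor and Davis, 1991] Bramanti-Gregor A. and Davis H.W., Learning admissible heuristics while solving problems, *International Joint Conference on Artificial Intelligence*, 1991.

[Davis *et al.*, 1989] Davis H.W., Bramanti-Gregor A., and Chen X., Towards finding optimal solutions with non-admissible heuristics: a new technique, *International Joint Conference on Artificial Intelligence*, 303-308, 1989.

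[Ernandes and Gori, 2004] Ernandes M. and Gori M., Likely-admissible and sub-symbolic heuristics, *European Conference on Artificial Intelligence*, 2004.

[Futuhi and Sturtevant, 2026] Futuhi E. and Sturtevant N.R., Learning admissible heuristics for A*: theory and practice, *International Conference on Learning Representations*, 2026.

[Hart *et al.*, 1968] Hart P.E., Nilsson N.J., and Raphael B., A formal basis for the heuristic determination of minimum cost paths, *IEEE Transactions on Systems Science and Cybernetics* 4, 1968.

[Helmbold *et al.*, 2000] Helmbold D.P., Littlestone N., and Long P.M., Apple tasting, *Information and Computation* 161, 2000.

[Lemons *et al.*, 2024] Lemons S., Ruml W., Holte R.C., and Linares López C., Rectangle search: an anytime beam search, *AAAI Conference on Artificial Intelligence*, 2024.

[Littlestone and Warmuth, 1994] Littlestone N. and Warmuth M.K., The weighted majority algorithm, *Information and Computation* 108, 1994.

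[Sahay, 2026] Sahay S., Learning empirically admissible neural heuristics for combinatorial search, arXiv:2606.04860, 2026.

[Sakaue and Oki, 2022] Sakaue S. and Oki T., Sample complexity of learning heuristic functions for greedy-best-first and A* search, *Advances in Neural Information Processing Systems*, 2022.

[Stern *et al.*, 2011] Stern R., Felner A., and Holte R., Probably approximately correct heuristic search, *Symposium on Combinatorial Search*, 2011.

[Takimoto and Warmuth, 2003] Takimoto E. and Warmuth M.K., Path kernels and multiplicative updates, *Journal of Machine Learning Research* 4, 2003.

[Xie *et al.*, 2014] Xie F., Müller M., Holte R., and Imai T., Type-based exploration with multiple search queues for satisficing planning, *AAAI Conference on Artificial Intelligence*, 2014.
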